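\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fl}{\mathcal{E}}
\newcommand{\Flc}{\mathcal{E}^{\mathrm{cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Long Can the Parties Train?\\ Error Floors of Assisted Learning with Two and Three Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the AssistDeep algorithm of Chen, Zhou, Ding and Zhou, two organizations take turns training a model on their own data, and each continues from the other's checkpoint with the smallest global loss. We ask how much local training this selection rule tolerates. We consider $T$ full gradient steps per turn, a constant learning rate $\eta\le 1/L$, a cyclic order of parties, and gradients bounded by $G$ along the run. If only the global loss is $L$-smooth, as in the original convergence theorem, we show that the gradient norm can stay above $G/16$ forever, so that theorem is false as stated. If every local loss is $L$-smooth, we study the worst-case floor on the squared gradient norm, in units of $G^2$ and in terms of $\tau=\eta TL$. For nonconvex losses it is $\Theta(\eta L+\min\{1,\tau^2\})$ with two parties and $\Theta(\min\{1,\tau\})$ with three. For convex local losses it is $\Theta(\eta L)$ with two parties, whatever $T$ is. With three convex losses it is $\Theta(\eta L)$ for $\tau$ below one absolute constant and $\Theta(1)$ for $\tau$ above another. The last bound comes from three strongly convex quadratics. From an open set of initial models, any number of rounds on them leaves the global loss almost as high as if the learner had trained alone.
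\end{abstract}

\section{Introduction}
An organization with a small or skewed dataset can often improve its model by working with another organization, even when neither may disclose its records. Each exchange between them is costly, whereas computation inside an organization is cheap. It is therefore attractive to train locally for a long time and to communicate rarely. The danger is that long local training pulls the model toward the optimum of one party's data.

The assisted learning framework of \citet{chen2023} meets this danger with checkpoint selection. In their algorithm, AssistDeep, a learner and a provider alternate. Each sends its training trajectory and its loss values, and the other resumes from the checkpoint with the smallest global loss. The global loss thus never increases at a handoff, however long the local training is. Their convergence analysis bounds the mean squared gradient norm over $R$ rounds by
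\begin{equation}\label{eq:source}
\frac{\Delta}{\eta R}+3\eta TLG^2 .
\end{equation}
Here $\Delta$ is the initial optimality gap, $\eta$ is the learning rate, $T$ is the number of local steps, $L$ is the smoothness constant of the global loss, and $G$ bounds the gradients. They propose the extension to more parties as future work.

The second term of \eqref{eq:source} is an error floor: further rounds do not reduce it. It grows with $T$, although selection is meant to make long local training safe. In this work, we determine whether this dependence is necessary and how it changes when a second provider joins.

\subsection{Our Contributions}
We first show that \eqref{eq:source} does not follow from the assumptions under which it was stated. Its proof omits the case in which the best checkpoint is the last one. We construct two-party problems on which this happens in every turn and the gradient norm never falls below $G/16$ (Theorem~\ref{thm:false}).

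We then assume that every local loss is $L$-smooth and prove the matching upper and lower bounds in Table~\ref{tab}. We call $\tau=\eta TL$ the \emph{local horizon}. Suppose that the target gradient norm $\epsilon$ is a small fraction of $G$ and that $\eta L$ is a small fraction of $(\epsilon/G)^2$. Then the largest horizon that guarantees the target is unlimited for two convex losses, of constant order for three convex losses, of order $\epsilon/G$ for two nonconvex losses, and of order $(\epsilon/G)^2$ for three nonconvex losses.

\begin{table}[h]
\centering
\caption{Worst-case value of $\inf_k\|\nabla f(\theta_k)\|^2/G^2$ over the handed-over models $\theta_k$, for $L$-smooth local losses, full gradients, cyclic order and $\eta\le1/L$. Here $C$ is an absolute constant.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Local losses & Two parties & Three parties\\
\midrule
Nonconvex & $\Theta(\eta L+\min\{1,\tau^2\})$ (Theorem~\ref{thm:two}) & $\Theta(\min\{1,\tau\})$ (Theorem~\ref{thm:three})\\[2pt]
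Convex & $\Theta(\eta L)$ (Theorem~\ref{thm:two}) & $\Theta(\eta L)$ if $\tau\le 1/200$ (Theorem~\ref{thm:short})\\
 & & $\Theta(1)$ if $\tau\ge C$ (Theorem~\ref{thm:ls})\\
\bottomrule
\end{tabular}
\end{table}

The last entry is attained on a least-squares problem. With long local training, the algorithm circulates among points close to the three local optima, and decreasing the learning rate at a fixed horizon does not help. By Theorem~\ref{thm:two}, this cannot happen with two parties.

\subsection{Related Work}
\textbf{Assisted learning}. The framework was introduced by \citet{xian2020} for parties that hold different features of the same samples, and was developed in that setting by \citet{diao2022} and \citet{zhang2024}. The closest work to ours is \citet{chen2023}, where the parties hold different samples. We reuse their comparison of the selected checkpoint with its successor whenever a successor exists. We know of no published lower bound for their algorithm, and of no published analysis of it with more than two parties.

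\textbf{Distributed learning}. Passing on the last local iterate, without selection, is known as cyclic weight transfer or sequential federated learning \citep{chang2018,li2025}. It is closely related to incremental gradient methods \citep{mishchenko2020}. For random permutations of the parties, \citet{li2025} prove a nonconvex upper bound whose heterogeneity term is quadratic in the horizon, as well as lower bounds for convex losses. The limits of local training under model averaging are studied by \citet{patel2024}. These results do not cover AssistDeep, where the global loss decides how many steps of each party are kept.

\textbf{Cycling in block methods}. \citet{powell1973} showed that exact coordinate descent can cycle with three blocks, and his example suggested our three-party question. For exact block minimization, however, limit points are stationary if there are two blocks \emph{or} if the smooth objective is convex \citep{grippo2000}. Neither condition alone protects AssistDeep. ADMM exhibits another gap between two and three blocks \citep{chen2016}. Our least-squares example uses widely separated eigenvalues to make gradient descent move one coordinate at a time, a device that appears in the path-length lower bounds of \citet{gupta2021}.

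\section{Assisted Learning with Two Parties}
In this section, we state the algorithm for any number $m$ of parties and then analyze the original case $m=2$. Party~1 is the learner and the others are providers. All proofs are in the appendix.

\subsection{Problem Formulation}
Party $i$ holds a differentiable local loss $f_i:\R^d\to\R$. The global loss is $f=f_1+\dots+f_m$. Starting from a model $\theta_0$, the parties take turns in the order $1,\dots,m,1,\dots,m,\dots$, and a round consists of $m$ turns.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\centerline{\textbf{Turn $k\ge1$ of AssistDeep, taken by party $i\equiv k \pmod m$}}
\begin{enumerate}
\item \emph{Local training:} set $\theta_{k,0}=\theta_{k-1}$ and $\theta_{k,t+1}=\theta_{k,t}-\eta\nabla f_i(\theta_{k,t})$ for $0\le t<T$.
\item \emph{Evaluation:} all parties evaluate their losses at the checkpoints $\theta_{k,0},\dots,\theta_{k,T}$.
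\item \emph{Handoff:} choose $t_k\in\arg\min_{0\le t\le T}f(\theta_{k,t})$ and set $\theta_k=\theta_{k,t_k}$.
\end{enumerate}
\end{minipage}}
\end{center}

For $m=2$, this is the full gradient algorithm analyzed by \citet{chen2023}, with the same number $T\ge1$ of steps for both parties. We write $\Delta=f(\theta_0)-\inf f$ and $\tau=\eta TL$, and we take $0<\eta\le1/L$ throughout. We consider two assumptions, of which the first is theirs.

\begin{assumption}[Global smoothness]\label{as:global}
The global loss is bounded below and has an $L$-Lipschitz gradient. The gradients of $f,f_1,\dots,f_m$ have norm at most $G$ at every checkpoint.
\end{assumption}

\begin{assumption}[Local smoothness]\label{as:local}
The global loss is bounded below. Every $f_i$ has an $L$-Lipschitz gradient, whose norm is at most $G$ at every checkpoint.
\end{assumption}

Assumption~\ref{as:local} implies Assumption~\ref{as:global} with constants $mL$ and $mG$. For given $\eta$ and $T$, we define the \emph{error floor}
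\[
\Fl_m=\sup\ \inf_{k\ge0}\ \frac{\|\nabla f(\theta_k)\|^2}{G^2},
\]
where the supremum is over all dimensions and all runs that satisfy Assumption~\ref{as:local}. We write $\Flc_m$ when every $f_i$ must also be convex. All our upper and lower bounds hold for every way of breaking ties in the handoff.

\subsection{A Counterexample under Global Smoothness}
The proof of \eqref{eq:source} uses the inequality $f(\theta_{k,t_k})\le f(\theta_{k,t_k+1})$. When $t_k=T$, the point on the right was never a candidate, and the inequality may fail. The next theorem shows that this gap cannot be closed under Assumption~\ref{as:global}.

\begin{theorem}\label{thm:false}
Fix $L,G>0$ and $T\ge1$. Let $\mathcal H\subset(0,1/L]$ have no accumulation point other than $0$. There are two differentiable local losses on $\R^3$ and an initial model with the following properties. The global loss is a convex quadratic, and $\Delta=G^2/(256L)$. For every $\eta\in\mathcal H$, the run of AssistDeep satisfies Assumption~\ref{as:global}, and
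\[
\|\nabla f(\theta_{k,t})\|\ge G/16\qquad\text{for all }k\text{ and }t .
\]
If $\mathcal H$ is finite, the local losses are infinitely differentiable.
\end{theorem}

A single learning rate with $\eta TL<1/768$ thus contradicts \eqref{eq:source} for large $R$, with infinitely differentiable losses. Theorem~1 of \citet{chen2023} asserts that the smallest gradient norm tends to zero when $R\to\infty$ and the learning rate $\eta_R$ is of order $(RLTG^2)^{-1/2}$. Taking $\mathcal H=\{\eta_R\}_R\cap(0,1/L]$ refutes this assertion with one fixed problem. In that problem the local gradients exist everywhere but are not continuous.

\subsection{Convergence Analysis under Local Smoothness}
Local smoothness restores convergence. It also gives a smaller floor than \eqref{eq:source}, and this floor is optimal up to constants.

\begin{theorem}\label{thm:two}
Let $m=2$ and let Assumption~\ref{as:local} hold.
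\begin{enumerate}
\item[(a)] For every $R\ge1$,
\[
\min_{0\le k\le 2R}\|\nabla f(\theta_k)\|^2\le\frac{3\Delta}{\eta R}+(2\eta L+96\tau^2)G^2 .
\]
Conversely, $\Fl_2\ge\max\{\eta L/4,\ \min\{1,\tau^2\}/9\}$. Hence $\Fl_2=\Theta(\eta L+\min\{1,\tau^2\})$.
\item[(b)] If $f_1$ and $f_2$ are convex, then for every $R\ge1$ and every $T$,
\[
\min_{0\le k\le 2R}\|\nabla f(\theta_k)\|^2\le\frac{\Delta}{\eta R}+\frac{G^2}{2R}+2\eta LG^2 .
\]
Moreover, $\eta L/4\le\Flc_2\le2\eta L$.
\end{enumerate}
\end{theorem}

\textbf{Discussions}. Part (b) confirms the intended role of selection for two convex losses, since no amount of local training weakens the guarantee. Its proof uses a second potential besides the global loss, namely the squared gradient norm of the party that is training. Convexity prevents this quantity from growing within a turn. If a handoff at $\theta$ brings almost no descent, the quantity drops by about $\|\nabla f(\theta)\|^2$ or more. This last step uses the fact that the gradients of the outgoing and incoming parties add up to $\nabla f$.

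\section{Assisted Learning with Three Parties}
We now add a second provider. A handoff involves only two of the three parties, so the party that could lower the loss may always be the one that is waiting.

\subsection{Nonconvex Losses}
\begin{theorem}\label{thm:three}
Let Assumption~\ref{as:local} hold. For all $m\ge2$ and $R\ge1$,
\[
\frac1R\sum_{r=0}^{R-1}\|\nabla f(\theta_{mr})\|^2\le\frac{\Delta}{\eta R}+m^3\tau G^2 .
\]
There is an absolute constant $c>0$ such that $c\min\{1,\tau\}\le\Fl_m\le m^3\min\{1,\tau\}$ for all $m\ge3$.
\end{theorem}

A bound of the form \eqref{eq:source} therefore holds under local smoothness. For $\tau\le1$, its floor has the right order for three parties, although Theorem~\ref{thm:two} improves it for two. In the lower bound, two parties walk along a staircase inside a level set of $f$. The remaining party is the only one that can reduce a separate coordinate of the loss, and it is called only where its entire trajectory is uphill from the start.

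\subsection{Convex Losses}
With three convex losses, the floor changes abruptly with the horizon. Short local training costs only a constant factor.

\begin{theorem}\label{thm:short}
If $\tau\le1/200$, then $\eta L/4\le\Flc_3\le49\,\eta L$.
\end{theorem}

Longer local training can remove almost all the benefit of assistance. Let $\theta^{\mathrm{solo}}$ be the minimizer of $f_1$, which the learner obtains by training alone.

\begin{theorem}\label{thm:ls}
There are absolute constants $c,C>0$, with $5e^{-cC}\le1/50$, such that the following holds. For every $d\ge5$, there are strongly convex quadratics $f_1,f_2,f_3$ on $\R^4\times\R^{d-4}$ with $1$-Lipschitz gradients such that, for all $\eta\le1$, all $T$ with $\eta T\ge C$, and all initial models $\theta_0=(u,z)$ with $\|z\|\ge C(1+\|u\|)$,
\[
f(\theta_k)-\min f\ \ge\ \bigl(1-5e^{-c\eta T}\bigr)\bigl(f(\theta^{\mathrm{solo}})-\min f\bigr)\ >\ 0\qquad\text{for all }k .
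\]
Moreover, $\Flc_3=\Theta(1)$ whenever $\tau\ge C$.
\end{theorem}

The losses do not depend on $\eta$ or $T$. Since $C$ does not depend on $d$, a standard Gaussian initial model satisfies the condition with probability tending to one as $d\to\infty$.

\textbf{Discussions}. The three local optima are rotations of one another and have the same global loss. The segment between two of them has smaller global loss in its interior, by strong convexity. Gradient descent does not follow that segment. In our example it changes four coordinates one after another, in an order that makes it climb first and descend last. It therefore goes around all the better models, and selection finds nothing to keep except the endpoint.

\subsection{Comparison with Other Handoff Schemes}
The lower bounds come from combining selection with a fixed cyclic order. The following bounds show what happens when either is dropped. They follow from standard arguments for incremental and stochastic gradient methods \citep{mishchenko2020,ghadimi2013}.

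\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:local} hold, and always hand over the last checkpoint. Then
\[
\frac1R\sum_{r=0}^{R-1}\|\nabla f(\theta_{mr})\|^2\le \frac{2\Delta}{\eta TR}+6m^4\tau^2G^2 .
\]
\item[(b)] Let Assumption~\ref{as:global} hold. Keep the selection rule, but draw the party for each turn independently and uniformly, with repetitions allowed. Then
\[
\frac1{mR}\sum_{k=0}^{mR-1}\mathbb E\|\nabla f(\theta_k)\|^2\le\frac{\Delta}{\eta R}+\frac m2\eta LG^2 .
\]
\end{enumerate}
\end{proposition}

For nonconvex losses, selection in cyclic order thus does not improve the order of the worst-case floor. With three parties and a small horizon, it raises the floor from $O(\tau^2)$ to $\Theta(\tau)$. A random order removes the dependence on $T$ and repairs the guarantee under the original assumption.

\section{Conclusion}
We have shown that the convergence theorem for AssistDeep needs a stronger assumption or a modified algorithm, and we have found the error floors for two and three parties under local smoothness. Among the four cases in Table~\ref{tab}, unlimited local training is safe only for two convex losses.

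These are worst-case results for full gradient updates, and they do not contradict the experiments of \citet{chen2023}. We do not claim that the examples persist under perturbations of the losses. The constants in Theorem~\ref{thm:ls}, including the condition number, are large and have not been optimized. We leave open the value of $\Flc_3$ for $1/200<\tau<C$, and the convex floor for short horizons with four or more parties.

\appendix
\section{Appendix}

\subsection{Preliminaries}
Replacing $f_i(\theta)$ by $(L/G^2)f_i(G\theta/L)$ and $\eta$ by $\eta L$ rescales the run and makes $L=G=1$. We use this normalization, so $\eta\le1$ and $\tau=\eta T$. We write
\[
n_k=\nabla f(\theta_k),\qquad \delta_k=f(\theta_{k-1})-f(\theta_k).
\]
Under the selection rule, $\delta_k\ge0$ and $\sum_k\delta_k\le\Delta$. Also, $\Fl_m\le m^2$ trivially. We fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$, and satisfies $|\chi'|\le5$.

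Under Assumption~\ref{as:local}, the gradient of $f$ is $m$-Lipschitz. For every $\theta$ and every vector $g$ with $\|g\|\le1$, we therefore have
\begin{equation}\label{eq:step}
f(\theta-\eta g)\le f(\theta)-\eta\ip{\nabla f(\theta)}{g}+m\eta^2/2 .
\end{equation}
The checkpoint $\theta_{k,1}$ is a candidate in turn $k$, so the party $i$ of that turn satisfies
\begin{equation}\label{eq:first}
\ip{n_{k-1}}{\nabla f_i(\theta_{k-1})}\le\delta_k/\eta+m\eta/2 .
\end{equation}

If $f_i$ is convex with a $1$-Lipschitz gradient, then \citep[Theorem~2.1.5]{nesterov2004}
\begin{equation}\label{eq:coco}
\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le\ip{\nabla f_i(\theta)-\nabla f_i(\theta')}{\theta-\theta'} .
\end{equation}
Let $g$ and $g'$ be its gradients at consecutive checkpoints of its own trajectory. Then \eqref{eq:coco} gives $\|g'-g\|^2\le\eta\ip{g-g'}{g}=\frac\eta2(\|g\|^2-\|g'\|^2+\|g'-g\|^2)$. Since $\eta\le1$,
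\begin{equation}\label{eq:speed}
\|g'-g\|^2\le\eta\,(\|g\|^2-\|g'\|^2).
\end{equation}

\begin{lemma}\label{lem:full}
Let Assumption~\ref{as:local} hold. If a round leads from $\theta$ to $\theta'$ and each of its turns hands over the last checkpoint, then $\|\nabla f(\theta)\|^2\le2(f(\theta)-f(\theta'))/\tau+6m^4\tau^2$.
\end{lemma}
\begin{proof}
Put $n=\nabla f(\theta)$ and $b=m^2\tau$. All checkpoints of the round are within $m\tau$ of $\theta$. Hence $\theta-\theta'=\tau(n+e_1)$ with $\|e_1\|\le b$. By the mean value theorem, $f(\theta)-f(\theta')=\ip{n+e_2}{\theta-\theta'}$ with $\|e_2\|\le b$. This is at least $\tau(\|n\|^2-2b\|n\|-b^2)\ge\tau(\|n\|^2/2-3b^2)$.
\end{proof}

\begin{lemma}[Removing ties]\label{lem:ties}
Consider a run under Assumption~\ref{as:local} in which ties go to the latest checkpoint. Suppose that $f$ takes finitely many values at the checkpoints, and that the local gradient norms there have supremum less than $1$. Then, after adding one coordinate, there is a run under Assumption~\ref{as:local} with a unique best checkpoint in every turn, the same indices $t_k$, and no smaller norms $\|n_k\|$.
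\end{lemma}
\begin{proof}
Add $z^2/4$ to every local loss and start from $z_0>0$. Each step multiplies $z$ by $1-\eta/2$, so the added global loss $mz^2/4$ strictly decreases along every trajectory. Take $z_0$ so small that $mz_0^2/4$ is less than every gap between distinct checkpoint values of $f$, and that the local gradient norms remain at most $1$. The latest minimizer of the old global loss is then the unique minimizer of the new one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}
Let $c=1/16$ and $p_0=(c,0)\in\R^2$. For each $\eta\in\mathcal H$, set $p_0^\eta=p_{2T}^\eta=p_0$ and $p_1^\eta=(c,c\eta)$, and choose $p_2^\eta,\dots,p_{2T-1}^\eta$ on the open segment between $p_0$ and $p_1^\eta$. Since $\mathcal H$ is countable, we can make the points $p_j^\eta$ with $1\le j<2T$ and $\eta\in\mathcal H$ all distinct. Call this set of points $\mathcal P$. It can accumulate only at $p_0$.

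We construct a differentiable function $H$ on $\R^2$ such that
\begin{equation}\label{eq:prescribe}
\nabla H(p_j^\eta)=\begin{cases}(p_j^\eta-p_{j+1}^\eta)/\eta,&0\le j<T,\\ (c,0)-(p_j^\eta-p_{j+1}^\eta)/\eta,&T\le j<2T.\end{cases}
\end{equation}
At $p_0$, the required gradient is $(0,-c)$ for every $\eta$. For $p\in\mathcal P$, let $w_p$ be the required gradient plus $(0,c)$, so that $\|w_p\|\le3c$. Choose radii $0<r_p\le\|p-p_0\|^2$ such that the balls $B(p,r_p)$ are disjoint. For $q=(x,y)$, define
\[
H(q)=-cy+\sum_{p\in\mathcal P}\ip{w_p}{q-p}\,\chi\bigl(\|q-p\|/r_p\bigr).
\]
The sum is smooth away from $p_0$, and it is smooth everywhere if $\mathcal H$ is finite. On the support of the term indexed by $p$, we have $\|q-p_0\|\ge\|p-p_0\|/2$. Hence the sum is $O(\|q-p_0\|^2)$, and it is differentiable at $p_0$ with gradient zero. Thus \eqref{eq:prescribe} holds. Moreover, $\|\nabla H\|\le c+3c(1+5/2)\le12c$ everywhere.

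Now set
\[
f_1=H(x,y)+z^2/4,\qquad f_2=x^2/2-H(x,y)+z^2/4,\qquad\theta_0=(c,0,c).
\]
Then $f=(x^2+z^2)/2$ has a $1$-Lipschitz gradient, and $\Delta=c^2$. Fix $\eta\in\mathcal H$. By \eqref{eq:prescribe}, party~1 moves $(x,y)$ through $p_0^\eta,\dots,p_T^\eta$, and party~2 moves it through $p_T^\eta,\dots,p_{2T}^\eta=p_0$. At all these points $x=c$, while $z$ stays positive and shrinks at every step. The last checkpoint is therefore the unique best one in every turn, and the pattern repeats forever. At every checkpoint, the gradients of $f_1$, $f_2$ and $f$ have norm at most $14c<1$, and $\|\nabla f\|\ge c$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\textbf{Upper bound in (a)}. Suppose that $t_k<T$, and let $i$ be the party of turn $k$. The successor of $\theta_k$ on its trajectory is no better than $\theta_k$, so \eqref{eq:step} gives $\ip{n_k}{\nabla f_i(\theta_k)}\le\eta$. Adding \eqref{eq:first} for turn $k+1$ yields
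\[
\|n_k\|^2\le\delta_{k+1}/\eta+2\eta .
\]
This is the step used by \citet{chen2023}. In round $r$, either it applies to $k=2r-1$ or $k=2r$, or Lemma~\ref{lem:full} applies. Since $\tau\ge\eta$, in all cases
\[
\min_{2r-2\le k\le2r}\|n_k\|^2\le(2\delta_{2r-1}+2\delta_{2r}+\delta_{2r+1})/\eta+2\eta+96\tau^2 .
\]
Averaging over $r=1,\dots,R$ proves the bound.

\textbf{Upper bound in (b)}. Let $u_k$ be the gradient at $\theta_k$ of the party that takes turn $k+1$. Let $w_k=n_k-u_k$ be that of the other party. The vectors $u_k$ and $w_{k+1}$ are gradients of the same loss along its own trajectory, so \eqref{eq:speed} gives $\|w_{k+1}\|\le\|u_k\|$. By \eqref{eq:first},
\[
\|n_k\|^2=\|w_k\|^2-\|u_k\|^2+2\ip{n_k}{u_k}\le\|w_k\|^2-\|w_{k+1}\|^2+2\delta_{k+1}/\eta+2\eta .
\]
Average over $k=0,\dots,2R-1$ and use $\|w_0\|\le1$.

\textbf{The lower bound $\eta/4$}. On $\R^2$, let $e=(0,\frac12)$, $f_1=\frac12\|\theta-e\|^2$, $f_2=\frac12\|\theta+e\|^2$ and $\theta_0=(\sqrt\eta/4,0)$. Then $f=\|\theta\|^2+\frac14$. After $t\ge1$ steps, a party is at $(1-\sigma)\theta_0\pm\sigma e$, where $\sigma=1-(1-\eta)^t\ge\eta$. The global loss there exceeds $f(\theta_0)$ by at least $\sigma^2/4-\sigma\eta/8>0$. Hence $\theta_k=\theta_0$ and $\|n_k\|^2=\eta/4$ for all $k$. The checkpoints lie in the triangle with vertices $\theta_0,\pm e$, which has diameter $1$, so the gradient bound holds.

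A party with zero loss never changes the model. Adding such parties shows that
\begin{equation}\label{eq:stall}
\Fl_m\ge\Flc_m\ge\eta/4\qquad\text{for all }m\ge2 .
\end{equation}

\textbf{The lower bound $\min\{1,\tau^2\}/9$}. On $\R$, let $F(y)=-y^2/2$ for $|y|\le\frac12$, and $F(y)=(1-|y|)^2/2-\frac14$ otherwise. This function is bounded below and has a $1$-Lipschitz derivative. Put
\[
f_1=F-y/2,\qquad f_2=F+y/2,\qquad q=(1+\eta)^T,\qquad a=\frac{q-1}{2(q+1)}<\frac12,
\]
and start at $-a$. On $[-\frac12,\frac12]$, each step of party~1 multiplies $y+\frac12$ by $1+\eta$. Since $q(\frac12-a)=\frac12+a$, party~1 moves monotonically from $-a$ to $a$. By symmetry, party~2 moves back.

On this interval $f=-y^2$, so the first and last checkpoints are the minimizers in each turn. If ties go to the latest checkpoint, the run alternates between $-a$ and $a$. As $q\ge1+\tau$, we have
\[
|n_k|=2a\ge\frac{\tau}{\tau+2}\ge\frac{\min\{1,\tau\}}3 .
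\]
The local gradients have norm at most $\frac12+a<1$ at the checkpoints, so Lemma~\ref{lem:ties} applies. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
\textbf{Upper bound}. Let a round start at $\theta$, and let party $i$ start its turn in that round at $\theta'$. Then $\|\theta-\theta'\|\le(i-1)\tau$. The Lipschitz and gradient bounds give
\[
\ip{\nabla f(\theta)}{\nabla f_i(\theta)}\le\ip{\nabla f(\theta')}{\nabla f_i(\theta')}+2m(i-1)\tau .
\]
Sum over $i$ and apply \eqref{eq:first}. This yields
\[
\|n_{mr}\|^2\le\frac{f(\theta_{mr})-f(\theta_{m(r+1)})}{\eta}+\frac{m^2\eta}2+m^2(m-1)\tau .
\]
Use $\eta\le\tau$ and average over $r$.

\textbf{Lower bound}. By adding parties with zero loss, it suffices to treat $m=3$. For $T\le32$, \eqref{eq:stall} gives $\Fl_3\ge\tau/128$. We therefore assume $T\ge33$.

Fix a smooth function $\varphi$, supported in $(-\frac12,4)$, with $\varphi(s)=s$ on $[0,3]$ and $\varphi\ge0$ on $[0,\infty)$. Let $\beta(s)=e^{-1/s}$ for $s>0$, and $\beta(s)=0$ otherwise. For $Y\in\R^2$, define
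\[
V(Y)=\sum_{j\in\mathbb Z}\varphi(2j-Y_1)\,\chi(Y_1-Y_2-j)+\beta(2Y_2-Y_1-2).
\]
At most one term of the sum is nonzero at any point. Hence $|V|$, $\|\nabla V\|$ and $\|\nabla^2V\|$ are bounded by an absolute constant $B\ge1$. The function $V$ is invariant under translation by $(2,1)$, and it has the following properties.
\begin{enumerate}
\item[(V1)] $V(Y_1,0)\ge0$ for $-2\le Y_1\le0$. Indeed, a negative term requires $2j<Y_1<2j+\frac12$. This forces $j=-1$, and then $\chi(Y_1+1)=0$.
\item[(V2)] $V(0,Y_2)=0$ for $0\le Y_2\le1$, and $V(0,Y_2)>0$ for $Y_2>1$. Indeed, $\chi(-Y_2-j)\ne0$ forces $j\le0$, and then $\varphi(2j)=0$.
\item[(V3)] $V(Y)\ge-Y_1$ if $-3\le Y_1\le0$ and $|Y_1-Y_2|\le\frac14$. Here the term $j=0$ equals $-Y_1$.
\end{enumerate}
Set
\[
\gamma=\frac14,\qquad T'=\lfloor T/2\rfloor,\qquad\gamma'=\frac{\gamma T}{2T'},\qquad\ell=\frac{\gamma\tau}2,\qquad\kappa=\frac{\min\{1,\tau\}}{128B},\qquad\epsilon^2=\frac{\kappa\gamma}2 .
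\]
For $(x,y)\in\R\times\R^2$, let
\[
f_1=-\gamma y_1,\qquad f_2=x^2/2+\kappa\ell\,V(y/\ell)+\gamma y_1+\gamma'y_2,\qquad f_3=-\gamma'y_2 .
\]
The global loss $f=x^2/2+\kappa\ell V(y/\ell)$ is bounded below. The local gradients are $1$-Lipschitz because $\kappa B/\ell\le1/16$. Where $|x|\le\epsilon$, their norms are at most $\epsilon+\kappa B+\gamma+\gamma'<3/4$.

Write $Y=y/\ell$, start from $x=\epsilon$ and $Y=(-2,0)$, and let ties go to the latest checkpoint. We follow one round.

\emph{Party 1} adds $2/T$ to $Y_1$ at each step and ends at $Y=(0,0)$. By (V1) and (V2), this last checkpoint is selected.

\emph{Party 2} changes $Y$ by $-\frac2T((1,1)+e)$ at each step. The vector $e$ depends on the step, and its entries have absolute value at most $(\gamma'/\gamma-1)+\kappa B/\gamma\le\frac1{32}+\frac1{32}$. After $t$ steps, with $1\le t\le T$, we therefore have
\[
\frac{15t}{8T}\le-Y_1\le\frac{17}8,\qquad|Y_1-Y_2|\le\frac14 .
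\]
By (V3), the term $\kappa\ell V$ has risen by at least $\frac{15}{16}\kappa\gamma\eta t$. The term $x^2/2$ has fallen by $\frac{\epsilon^2}2(1-(1-\eta)^{2t})\le\frac12\kappa\gamma\eta t$. Every such checkpoint is thus worse than the starting one, and the model does not change.

\emph{Party 3} adds $1/T'$ to $Y_2$ at each step. By (V2), the latest minimizer has index $T'$ and lies at $Y=(0,1)$.

The round has translated $Y$ by $(2,1)$ and left $x=\epsilon$ unchanged. The global loss and all local gradients are invariant under this translation, so every later round is a translate of the first. Hence $\|n_k\|^2\ge\epsilon^2=\min\{1,\tau\}/(1024B)$ for all $k$. Lemma~\ref{lem:ties} removes the ties. \qed

\subsection{Proof of Theorem~\ref{thm:short}}
The lower bound is \eqref{eq:stall}. For the upper bound, note that $\delta_k\le\eta^2/2$ for all sufficiently large $k$. We consider only such turns. For them, the right side of \eqref{eq:first} is at most $2\eta$.

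\textbf{Step 1: the gradients change little during a turn}. Fix a turn $k$ and write $t=t_k$ and $s_k=\eta t\le\tau$. Let $g_0,\dots,g_t$ be the gradients of the training party at $\theta_{k,0},\dots,\theta_{k,t}$. Let $\bar g_k$ be the average of $g_0,\dots,g_{t-1}$, with $\bar g_k=g_0$ if $t=0$. Then $\theta_k-\theta_{k-1}=-s_k\bar g_k$. Define $q_k\ge0$ by
\[
q_k^2=\ip{n_k-n_{k-1}}{\theta_k-\theta_{k-1}} .
\]
The right side is a sum of three terms, one for each party, and \eqref{eq:coco} bounds each of them from below. Hence
\begin{equation}\label{eq:q1}
\|\nabla f_i(\theta_k)-\nabla f_i(\theta_{k-1})\|\le q_k\quad\text{for all }i,\qquad\|n_k-n_{k-1}\|\le\sqrt3\,q_k\le2q_k .
\end{equation}
By \eqref{eq:speed} and the Cauchy--Schwarz inequality, any two of $g_0,\dots,g_t$ are within distance $v$, where $v^2=s_k(\|g_0\|^2-\|g_t\|^2)$. Furthermore,
\[
v^2=2s_k\ip{g_0-g_t}{\bar g_k}+s_k\ip{g_0-g_t}{g_0+g_t-2\bar g_k}\le2q_k^2+2\tau v^2,
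\]
because $s_k\ip{g_0-g_t}{\bar g_k}$ is the training party's term in $q_k^2$. It follows that
\begin{equation}\label{eq:q2}
\|g_l-\bar g_k\|\le v\le2q_k\qquad(0\le l\le t).
\end{equation}

Suppose that $t\ge1$. The preceding checkpoint $\theta_k+\eta g_{t-1}$ is no better than $\theta_k$, so \eqref{eq:step} gives $-\ip{n_k}{g_{t-1}}\le2\eta$. By \eqref{eq:q2},
\begin{equation}\label{eq:q3}
-\ip{n_k}{\bar g_k}\le2\eta+2q_k\|n_k\| .
\end{equation}
Similarly, \eqref{eq:first} and \eqref{eq:q2} give $\ip{n_{k-1}}{\bar g_k}\le2\eta+2q_k\|n_{k-1}\|$. Adding these inequalities and using \eqref{eq:q1}, we obtain
\[
q_k^2=s_k\ip{n_{k-1}-n_k}{\bar g_k}\le4\tau\bigl(\eta+q_k\|n_k\|+q_k^2\bigr).
\]
For $\tau\le1/200$, this gives $49q_k^2\le\eta+q_k\|n_k\|$, and hence
\begin{equation}\label{eq:q4}
q_k\le\sqrt\eta/7+\|n_k\|/49 .
\end{equation}
This bound also holds if $t=0$, since then $q_k=0$.

\textbf{Step 2: at some handoff, no party has a good descent direction}. The integers $t_k$ are bounded, so there are arbitrarily large $j$ with $t_j\le t_{j-1}$. Fix such a $j$ and put $\epsilon=\|n_j\|$. Turns $j-1$, $j$ and $j+1$ belong to the three different parties.

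Let $u$ be the gradient at $\theta_j$ of the party of turn $j+1$. By \eqref{eq:first}, $\ip{n_j}{u}\le2\eta$.

Next, $\ip{n_j}{\bar g_j}\le2\eta$. If $t_j=0$, this is \eqref{eq:first}. Otherwise it follows from $s_j\ge\eta$ and the convexity inequality $s_j\ip{n_j}{\bar g_j}\le\delta_j$.

Finally, $\ip{n_j}{\bar g_{j-1}}\le3\eta+2q_j\epsilon$. If $t_{j-1}=0$, then $\theta_{j-2}=\theta_j$, and this again follows from \eqref{eq:first}. Otherwise, convexity gives
\[
s_{j-1}\ip{n_j}{\bar g_{j-1}}+s_j\ip{n_j}{\bar g_j}=\ip{n_j}{\theta_{j-2}-\theta_j}\le\delta_{j-1}+\delta_j\le\eta^2 .
\]
Apply \eqref{eq:q3} if $s_j>0$, and divide by $s_{j-1}\ge\max\{\eta,s_j\}$.

By \eqref{eq:q1} and \eqref{eq:q2}, the vector $u+\bar g_j+\bar g_{j-1}$ is within $3q_j+2q_{j-1}$ of $n_j$. The three bounds above therefore imply
\[
\epsilon^2\le7\eta+\epsilon\,(5q_j+2q_{j-1}).
\]
Suppose that $\epsilon\ge7\sqrt\eta$. Then \eqref{eq:q4} gives $q_j\le\epsilon/20$. Hence $\|n_{j-1}\|\le1.1\epsilon$, and \eqref{eq:q4} also gives $q_{j-1}\le\epsilon/20$. We obtain $\epsilon^2\le(\frac17+\frac7{20})\epsilon^2$, a contradiction. Thus $\|n_j\|^2<49\eta$. \qed

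\subsection{Proof of Theorem~\ref{thm:ls}}
In this proof $L=1$, and we determine $G$ at the end.

\textbf{Step 1: constants}. Let $S$ be the orthogonal map of $\R^4$ that rotates both the $(1,3)$-plane and the $(2,4)$-plane by $120^\circ$. Define $b\in\R^4$ and $a=Sb$ by
\begin{align*}
(b_1,b_3)&=(\cos105^\circ,\sin105^\circ),&(a_1,a_3)&=(-1/\sqrt2,-1/\sqrt2),\\
(b_2,b_4)&=(1/2,\sqrt3/2),&(a_2,a_4)&=(-1,0).
\end{align*}
Then $\|a\|^2=\|b\|^2=2$, $\|a-b\|^2=6$ and $b_3^2=(2+\sqrt3)/4>0.93$. For $v\in\R^4$ and $\rho\in[0,1]^4$, let
\[
\Phi(v,\rho)=\sum_{j=1}^4\bigl(a_j+\rho_j(v_j-a_j)\bigr)^2 .
\]
On the following three segments, $\Phi(b,\cdot)$ exceeds $2.18$:
\begin{align*}
\Phi(b,(0,s,1,1))&\ge\tfrac12+b_3^2+\tfrac34&&(0\le s\le1),\\
\Phi(b,(0,0,s,1))&\ge\tfrac12+1+\tfrac34&&(0\le s\le1),\\
\Phi(b,(0,0,0,s))&\ge\tfrac12+1+\tfrac12+\tfrac3{16}&&(\tfrac12\le s\le1).
\end{align*}
By uniform continuity, there is an absolute constant $\alpha\in(0,1/100]$ such that $\Phi(v,\rho)\ge2.1$ whenever $\|v-b\|\le\alpha$ and $\rho$ is within $\alpha$ of one of these segments in the maximum norm. Fix an integer $K\ge\alpha^{-2}$, and set
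\[
\lambda_j=K^{1-j},\qquad\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_4),\qquad\mu=\lambda_4/2,\qquad c=\lambda_4 .
\]
We take $C$ large enough that $e^{-cC}\le\alpha/3$. Step~4 imposes one more condition on $C$.

\textbf{Step 2: the losses}. Let $W$ be the positive diagonal matrix with $W_{11}^2=W_{33}^2=\frac34(\lambda_1+\lambda_3)$ and $W_{22}^2=W_{44}^2=\frac34(\lambda_2+\lambda_4)$. It commutes with $S$ and $\Lambda$, and $\|W\|\le1$. Define
\[
f_i(u,z)=\tfrac12\bigl\|\Lambda^{1/2}(S^{1-i}u-W^{-1}a)\bigr\|^2+\tfrac\mu2\|z\|^2,\qquad i=1,2,3 .
\]
Each $f_i$ is $\mu$-strongly convex and has a $1$-Lipschitz gradient. Since $I+S+S^2=0$ and $\sum_{i=0}^2S^i\Lambda S^{-i}=2W^2$,
\[
f(u,z)-\min f=\|Wu\|^2+Z,\qquad\text{where }Z=\tfrac{3\mu}2\|z\|^2 .
\]
In particular, $\theta^{\mathrm{solo}}=(W^{-1}a,0)$ has excess global loss $2$.

In turn $k+1$, we use the coordinates $v=WS^{-k}u$. A local step then reads $v\leftarrow v-\eta\Lambda(v-a)$. Put $\rho_j(t)=(1-\eta\lambda_j)^t$. If the turn starts from $(v,Z)$, checkpoint $t$ has excess global loss
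\begin{equation}\label{eq:profile}
\Phi(v,\rho(t))+Z(1-\eta\mu)^{2t}.
\end{equation}
If the last checkpoint is selected, the next turn starts, in its own coordinates, from
\[
v^+=b+S^{-1}P(v-a),\qquad P=\mathrm{diag}(\rho(T)).
\]
This map is a contraction with factor $\|P\|=\rho_4(T)\le e^{-c\tau}\le\alpha/3$. Its fixed point $v^*$ satisfies $\|v^*-b\|\le\rho_4(T)(\|v^*-b\|+\sqrt6)$. Hence
\begin{equation}\label{eq:fixed}
\|v^*-b\|\le3e^{-c\tau}\le\alpha,\qquad\|v^*\|^2<2.1,\qquad\|v^*-a\|\le3 .
\end{equation}
Let $\psi(t)=\Phi(v^*,\rho(t))$. Since $a+P(v^*-a)=Sv^*$, we have $\psi(T)=\psi(0)=\|v^*\|^2$.

\textbf{Step 3: $\psi(t)\ge\psi(T)$ for $0\le t\le T$}. We write $\rho_j$ for $\rho_j(t)$. Bernoulli's inequality gives $\rho_j\le\rho_{j+1}^K\le\rho_{j+1}$. Consequently, if $\rho_j>\alpha$, then
\begin{equation}\label{eq:sep}
1-\rho_{j+1}\le\log\frac1{\rho_{j+1}}\le\frac1K\log\frac1{\rho_j}\le\frac{1-\rho_j}{K\alpha}\le\alpha(1-\rho_j).
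\end{equation}
We distinguish three cases.

\emph{Case 1: $\rho_1>\alpha$.} Put $\sigma_j=1-\rho_j$. Expanding the squares gives
\[
\psi(t)-\psi(0)\ge\sum_{j=1}^42v_j^*(a_j-v_j^*)\sigma_j .
\]
Since $-0.269\le v_1^*\le-0.248$, the first term is at least $0.2\sigma_1$. By \eqref{eq:fixed} and \eqref{eq:sep}, the other terms sum to at least $-2\|v^*\|\,\|a-v^*\|\,\sigma_2\ge-9\alpha\sigma_1$. Hence $\psi(t)\ge\psi(0)$.

\emph{Case 2: $\rho_1\le\alpha$ and $\rho_4\ge\frac12$.} Let $j\ge2$ be the first index with $\rho_j>\alpha$. The earlier entries of $\rho$ are at most $\alpha$, and the later ones are at least $1-\alpha$ by \eqref{eq:sep}. Thus $\rho$ is within $\alpha$ of one of the segments in Step~1, and $\psi(t)\ge2.1>\psi(0)$.

\emph{Case 3: $\rho_4<\frac12$.} The fourth summand of $\psi(t)$ is $(v_4^*)^2\rho_4^2$, and the next step lowers it by at least $0.7\eta K^{-3}\rho_4^2$. Each of the other three coordinates stays in $[-1,1]$ and moves by $\eta\lambda_j\rho_j|v_j^*-a_j|\le2\eta\rho_4^K$. Their squares therefore rise by at most $12\eta\rho_4^K\le48\cdot2^{-K}\eta\rho_4^2$ in total. Since $K\ge10^4$, we get $\psi(t+1)\le\psi(t)$. All later times also fall under this case, so $\psi(t)\ge\psi(T)$.

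\textbf{Step 4: the last checkpoint is always selected}. Let a turn start from $(v,Z)$, and put $e=v-v^*$ and $D=\|e\|$. We claim that the condition
\begin{equation}\label{eq:basin}
\mu Z>15(D+D^2)
\end{equation}
makes the last checkpoint the unique best one, and that it then holds in the next turn as well. Define
\[
E(t)=\Phi(v,\rho(t))-\psi(t)=\sum_{j=1}^4\Bigl[2a_je_j\,\rho_j(t)+\bigl(2(v_j^*-a_j)e_j+e_j^2\bigr)\rho_j(t)^2\Bigr].
\]
One step changes $\rho_j(t)$ by at most $\eta\rho_4(t)$, and $\rho_j(t)^2$ by at most $2\eta\rho_4(t)$. Hence
\[
|E(t+1)-E(t)|\le\eta\rho_4(t)\bigl(2\sqrt2D+12D+2D^2\bigr)\le15\eta\rho_4(t)(D+D^2).
\]
Since $(1-\eta\mu)^2\ge1-\eta\lambda_4$, the same step lowers $Z(1-\eta\mu)^{2t}$ by at least $\eta\mu Z\rho_4(t)$. Under \eqref{eq:basin}, the function $E(t)+Z(1-\eta\mu)^{2t}$ is therefore strictly decreasing. Together with Step~3, this shows that $t=T$ is the unique minimizer of \eqref{eq:profile}.

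The next turn starts with $D^+\le\rho_4(T)D$ and $Z^+\ge\rho_4(T)Z$, so \eqref{eq:basin} is preserved. In the first turn, $D\le\|u\|+\frac32$. Thus \eqref{eq:basin} follows from $\|z\|\ge C(1+\|u\|)$ once the absolute constant $C$ is large enough.

\textbf{Step 5: conclusion}. Along the run, $v\to v^*$ and $Z\to0$. The global loss does not increase at handoffs, so \eqref{eq:fixed} gives, for every $k$,
\[
f(\theta_k)-\min f\ge\|v^*\|^2\ge(\sqrt2-3e^{-c\tau})^2\ge2(1-5e^{-c\tau})>1 .
\]
This is the stated inequality.

For the floor, take $d=5$ and $\theta_0=(0,C)$. The quantities $D$ and $Z$ do not increase from turn to turn, and within a turn each coordinate of $v$ moves monotonically toward that of $a$. All checkpoints therefore lie in a ball that does not depend on $\eta$ or $T$, and Assumption~\ref{as:local} holds with an absolute constant $G$. As $f$ is $3\mu$-strongly convex, $\|n_k\|^2\ge6\mu(f(\theta_k)-\min f)\ge6\mu$. Hence $6\mu/G^2\le\Flc_3\le9$. \qed

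\subsection{Proof of Proposition~\ref{prop}}
Part (a) follows by averaging Lemma~\ref{lem:full} over the rounds, since that lemma does not use the selection rule. For part (b), let $i$ be the party drawn for turn $k+1$. Its first step produces a candidate, so Assumption~\ref{as:global} gives $\delta_{k+1}\ge\eta\ip{n_k}{\nabla f_i(\theta_k)}-\eta^2/2$. Taking expectations yields $\mathbb E\,\delta_{k+1}\ge\frac\eta m\mathbb E\|n_k\|^2-\eta^2/2$. Sum over $k<mR$ and use $\sum_k\delta_k\le\Delta$. \qed

\end{document}
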